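\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}{\operatorname{val}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Counting the Pieces of the Value Function of a Random Polynomial Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value function of a polynomial game is piecewise rational. We count its pieces when the payoffs are independent copies of a centered Gaussian polynomial with nonvanishing variance. For $m\times n$ games with $m/n\to\alpha\in(0,\infty)$, the expected number of breakpoints in an interval is $(C(\alpha)+o(1))n^{3/2}$ times the expected number of zeros of a single payoff, where $C(\alpha)$ is explicit. In particular, the value of an $n\times n$ Bayesian game with two states, no private information, and independent standard normal payoffs has on average $(1+o(1))n^{3/2}/\sqrt\pi$ pieces as a function of the prior. We also give an exact formula for the expected number of zeros of the value function.
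\end{abstract}

\section{Introduction}

A \emph{polynomial game} is a finite two-player zero-sum game whose payoffs depend polynomially on a real parameter. Ashkenazi-Golan, Solan, and Zseleva (2019) characterized the value functions of these games as the continuous piecewise rational functions. Their theorem describes what is possible, and puts no limit on the number of pieces. In this note we ask what is typical: how many pieces does the value function have when the game is drawn at random?

We answer this question for independent centered Gaussian payoffs. When the two strategy sets have sizes proportional to $n$, the expected number of pieces grows like $n^{3/2}$, and we find the constant. The same order holds with probability close to one. By contrast, the value function of a large square game changes sign, on average, only twice as often as a single payoff does.

There are several reasons to count pieces. First, one motivation for the characterization was to estimate a value function from data, and each piece is one more rational function to be identified. Second, the breakpoints of a random game are exactly the parameters at which the supports of the optimal strategies change, so their number is the number of pivots needed to trace the solution. Third, worst-case bounds say little here: the number of possible supports is exponential in $n$, and parametric linear programs can have exponentially many pieces (Murty, 1980).

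Two lines of earlier work are close to ours. The probabilistic analysis of the simplex method counts the pieces of random parametric linear programs (Smale, 1983; Adler and Megiddo, 1985; Borgwardt, 1987; Spielman and Teng, 2004). There the objective or the right-hand side moves while the constraint matrix stays fixed, whereas here the whole matrix moves. For programs whose matrix moves, Boveroux et al.\ (2026) study computational complexity. The second line concerns a single random game (Cover, 1966; Faris and Maier, 1987; Berg and Engel, 1998; Jonasson, 2004; Cosson and Massouli\'e, 2026; Zhou, 2026). We know of no earlier determination of the number of pieces along a random family of games.

Some of our tools are borrowed. Converting a count of points into a volume is the method of Edelman and Kostlan (1995), and parametrizing games by their solutions is a standard way to count equilibria (McLennan, 2005). The typical value and support size of a large random game were computed by Berg and Engel (1998) with the replica method. We prove the form of this law of large numbers that we need, and claim no novelty for the limits themselves. The main new step is the computation of the Gaussian surface area of the set of games with more than one solution.

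Section~\ref{sec:model} states the model and the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:discussion} treats several parameters and lists open questions.

\section{The Model and the Main Results}\label{sec:model}

Player~1, the maximizer, has $m$ strategies (rows), and Player~2 has $n$ strategies (columns). Throughout, $mn\ge2$ and $T\subseteq\R$ is a nonempty open interval.

\begin{definition}
Let $p_0,\dots,p_d$ be real polynomials with no common zero in $T$, and let $P=\sum_{l=0}^d\xi_lp_l$, where the $\xi_l$ are independent standard normal variables. A \emph{Gaussian polynomial game} is an $m\times n$ payoff matrix $G$ whose entries are independent copies of $P$. Its \emph{value function} is $u(z):=\val G(z)$. The expected number of zeros of $P$ in $T$ is denoted by $\zeta$.
\end{definition}

\begin{definition}
A point $z\in T$ is a \emph{breakpoint} if $u$ agrees with a rational function on no neighborhood of $z$. The breakpoints divide $T$ into intervals, called \emph{pieces}. The number of pieces is denoted by $K$.
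\end{definition}

For example, take $p_0=1-z$, $p_1=z$, and $T=(0,1)$. This is a Bayesian game with two states, where $z$ is the prior and neither player is informed of the state. Here $\zeta=\frac12$. If instead $p_l=\binom dl^{1/2}z^l$ and $T=\R$, then $\zeta=\sqrt d$ (see Edelman and Kostlan, 1995).

Let $\phi$ and $\Phi$ be the density and the distribution function of a standard normal variable $\xi$, and let $\bar\Phi:=1-\Phi$. Set
\begin{gather*}
h(a):=\frac{\phi(a)}{\bar\Phi(a)},\qquad \mu(a):=\E[\xi-a\mid\xi>a]=h(a)-a,\\
r(a):=\E[(\xi-a)^2\mid\xi>a]=1-a\mu(a).
\end{gather*}
For every $\alpha>0$ there is a unique pair $(a_*,b_*)$ such that
\begin{equation}\label{eq:ab}
\alpha\bar\Phi(a_*)=\bar\Phi(b_*),\qquad r(a_*)r(b_*)=1 .
\end{equation}
Indeed, the excess $\xi-a$ has conditional density proportional to $e^{-ay-y^2/2}$ on $y>0$, so $r$ decreases strictly from $\infty$ to $0$. The second equation therefore makes $b_*$ a decreasing bijective function of $a_*$, along which $\bar\Phi(b_*)/\bar\Phi(a_*)$ increases from $0$ to $\infty$. Define
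\[
C(\alpha):=\bar\Phi(b_*)^{3/2}\Big[h(a_*)\big(1+\sqrt{r(a_*)}\big)+h(b_*)\big(1+\sqrt{r(b_*)}\big)\Big].
\]
For $\alpha=1$ we have $a_*=b_*=0$ and $C(1)=2/\sqrt\pi$.

\begin{theorem}\label{thm:mean}
There are constants $\kappa_{m,n}$, depending on neither $P$ nor $T$, such that every $m\times n$ Gaussian polynomial game satisfies
\[
\E[K]=1+\kappa_{m,n}\,\zeta .
\]
Almost surely, $u$ is nondifferentiable at each of its breakpoints. If $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$, then
\[
\kappa_{m,n}=(C(\alpha)+o(1))\,n^{3/2}.
\]
\end{theorem}

For $n\times n$ games, the two examples above give $\E[K]\sim n^{3/2}/\sqrt\pi$ and $\E[K]\sim2\sqrt{d/\pi}\,n^{3/2}$, respectively. The next result shows that this order is not produced by rare games.

\begin{theorem}\label{thm:typical}
Fix $P$ and $T$ with $\zeta>0$, and let $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$. For every $\ep>0$ there is $c>0$ such that, for all large $n$,
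\[
\Prob\big(cn^{3/2}\le K\le c^{-1}n^{3/2}\big)\ge1-\ep .
\]
\end{theorem}

\begin{theorem}\label{thm:zeros}
In every $m\times n$ Gaussian polynomial game, the expected number of zeros of $u$ in $T$ is
\[
\zeta\cdot2^{2-m-n}\sum_{k\ge1}\binom mk\binom nk\frac{\sqrt\pi\,\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)},
\]
and almost surely $u$ changes sign at each of them. For $m=n\to\infty$, the factor multiplying $\zeta$ tends to $2$.
\end{theorem}

The ratio in the sum is the expected number of real generalized eigenvalues of a $k\times k$ Gaussian pencil (Edelman, Kostlan, and Shub, 1994).

\section{Proofs}\label{sec:proof}

We first identify $\kappa_{m,n}$ with a surface area, then find the law of the solution of a single random game, and finally integrate this law over the surface. We write $\one$ for a vector of ones, $|\cdot|$ for the Euclidean norm of a vector or a matrix, and $\|\cdot\|$ for the operator norm.

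Let $M\in\R^{m\times n}$, and let $I$ and $J$ be sets of $k\ge1$ rows and $k$ columns. When
$\Delta_{IJ}:=\det\left(\begin{smallmatrix}M_{IJ}&\one\\ \one^\top&0\end{smallmatrix}\right)\ne0$, the system
\begin{equation}\label{eq:system}
M_{IJ}\,y=v\one,\qquad x^\top M_{IJ}=v\one^\top,\qquad \one^\top x=\one^\top y=1
\end{equation}
has a unique solution, and differentiation gives $dv=x^\top dM_{IJ}\,y$. The \emph{margins} of $(I,J)$ are the $m+n$ numbers
\[
x_i\ \ (i\in I),\qquad y_j\ \ (j\in J),\qquad v-M_{iJ}\,y\ \ (i\notin I),\qquad x^\top M_{Ij}-v\ \ (j\notin J).
\]
Call $(I,J)$ a \emph{kernel} of $M$ if $\Delta_{IJ}\neq0$ and all margins are nonnegative. In this case $v=\val M$, and $x$ and $y$ are optimal. We use two classical facts. Every pair of extreme optimal strategies arises from a kernel (Shapley and Snow, 1950). A pure strategy that is a best reply to all optimal strategies of the opponent is used by some optimal strategy (Bohnenblust, Karlin, and Shapley, 1950).

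Let $R_{IJ}$ be the open set of matrices for which $(I,J)$ is a kernel with positive margins. On $R_{IJ}$ the optimal strategies are unique and have supports $I$ and $J$, so these sets are disjoint. Conversely, by the two facts, a game with unique optimal strategies lies in some $R_{IJ}$. Thus
\[
\Sigma:=\R^{m\times n}\setminus\textstyle\bigcup_{I,J}R_{IJ}
\]
is the set of games in which some player has more than one optimal strategy. It is a semialgebraic cone.

\begin{proposition}\label{prop:walls}
The dimension of $\Sigma$ is at most $mn-1$. There is an algebraic cone $\mathcal N$ of dimension at most $mn-2$ such that the following hold for every $M\in\Sigma\setminus\mathcal N$.
\begin{enumerate}
\item[(A.1)] $M$ has exactly two kernels. Each has exactly one vanishing margin, and the gradient of this margin is nonzero.
\item[(A.2)] Near $M$, the set $\Sigma$ is a smooth hypersurface. Along any smooth curve that crosses it transversally at $M$, the value is nondifferentiable at $M$.
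\end{enumerate}
\end{proposition}

\begin{proof}
By Cramer's rule, each margin equals $\pm F/\Delta_{IJ}$. Here $F$ is the determinant of a block of $M$ with one more row than columns, completed by a column of ones, or the transposed analogue. Different margins of $(I,J)$ use different blocks. In particular, $\Sigma$ lies in the union of the zero sets of these polynomials.

Consider all nonconstant polynomials among the $F$'s and the $\Delta_{IJ}$'s. After row and column subtractions, each is the determinant of a matrix of linearly independent linear forms, and so is irreducible. Each depends on exactly the entries of its own block, so no two are proportional. Let $\mathcal N$ be the set where two of them vanish, or where one vanishes together with its gradient. Then $\dim\mathcal N\le mn-2$.

Let $M\in\Sigma\setminus\mathcal N$, and let $F$ be the unique polynomial in the list that vanishes at $M$. Every kernel $(I,J)$ of $M$ has a vanishing margin, whose numerator must be $\pm F$. Hence, near $M$, the set $R_{IJ}$ is one of the two sides of the smooth hypersurface $\{F=0\}$. Since the sets $R_{IJ}$ are disjoint, $M$ has at most two kernels. Since $M$ has two distinct pairs of extreme optimal strategies, it has exactly two, they occupy opposite sides, and they give different pairs $(x,y)$. This proves (A.1), and shows that $\Sigma=\{F=0\}$ near $M$.

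The two rational formulas for the value agree on $\{F=0\}$, and their gradients $xy^\top$ at $M$ are different. The difference of the gradients is therefore a nonzero normal vector to $\Sigma$, which gives (A.2).
\end{proof}

For a semialgebraic set $S\subset\R^{m\times n}$ of dimension at most $mn-1$, let $\area(S)$ be the integral of the standard Gaussian density over $S$ with respect to $(mn-1)$-dimensional volume. We compute areas by the coarea formula. If $\psi$ is one coordinate of a smooth coordinate system, the area of a part of $\{\psi=0\}$ is found by writing the Gaussian density in these coordinates, setting $\psi=0$, and integrating against $|\nabla\psi|$.

\begin{proposition}\label{prop:crofton}
Let $S$ be a semialgebraic cone of dimension at most $mn-1$. Then
\[
\E\,\#\{z\in T: G(z)\in S\}=\sqrt{2\pi}\,\area(S)\,\zeta .
\]
Almost surely, the curve $G$ avoids any given semialgebraic cone of dimension at most $mn-2$, and is transversal to the smooth part of $S$.
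\end{proposition}

\begin{proof}
Two independent copies of $P$ almost surely have no common zero in $T$, so $G/|G|$ is a smooth curve on the unit sphere. We can write $G=\sum_lp_lM^l$ with independent standard Gaussian matrices $M^l$. Hence the law of $G$ is unchanged if we apply an independent, uniformly distributed orthogonal transformation of $\R^{mn}$.

The last assertion now follows from the parametric transversality theorem. Poincar\'e's formula (see Howard, 1993) states that the expected number of intersections of a uniformly rotated spherical curve with a spherical hypersurface is a dimensional constant times the length of the curve times the volume of the hypersurface. So the expectation in question is $\area(S)$ times a factor that does not depend on $S$. The hyperplane $\{M_{11}=0\}$, whose area is $1/\sqrt{2\pi}$, identifies this factor.
\end{proof}

If $G(z)\notin\Sigma$, then $u$ is rational near $z$. By the two propositions, almost surely every $z$ with $G(z)\in\Sigma$ is a point of nondifferentiability. This proves the first two assertions of Theorem~\ref{thm:mean}, with
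\begin{equation}\label{eq:kappa}
\kappa_{m,n}=\sqrt{2\pi}\,\area(\Sigma).
\end{equation}

From now on $M$ is a standard Gaussian matrix. Almost surely it lies in some $R_{IJ}$. With $k=|I|$ and $(v,x,y)$ as in \eqref{eq:system}, set
\[
\hat x:=\frac x{|x|},\quad \hat y:=\frac y{|y|},\quad s:=\one^\top\hat x=\frac1{|x|},\quad t:=\one^\top\hat y=\frac1{|y|},\quad a:=vt,\quad b:=-vs .
\]
The vectors $\hat x$ and $\hat y$ lie in the positive part $\mathbb S_k$ of the unit sphere of $\R^k$, and $1\le s,t\le\sqrt k$. Let $\Pi_x$ and $\Pi_y$ be the orthogonal projections on $x^\perp$ and $y^\perp$. Put $\one_x:=\Pi_x\one$ and $\one_y:=\Pi_y\one$, so that $|\one_x|^2=k-s^2$ and $|\one_y|^2=k-t^2$. The matrix
\[
D:=M_{IJ}-v\one\one^\top
\]
satisfies $Dy=0$ and $x^\top D=0$. We regard it as a map from $y^\perp$ to $x^\perp$, which is invertible precisely when $\Delta_{IJ}\ne0$.

Given $(k,v,\hat x,\hat y)$, let $\E_0$ denote the expectation under which this $(k-1)\times(k-1)$ matrix is Gaussian with mean $-v\one_x\one_y^\top$ and independent entries of variance one. Choosing bases in which the mean has at most one nonzero entry, and expanding the determinant, we get
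\[
\delta:=\E_0[(\det D)^2]=(k-1)!+(k-2)!\,v^2(k-s^2)(k-t^2).
\]
For $k=1$ we set $\delta:=1$. Let $\E_D$ denote the expectation under the same law weighted by $(\det D)^2/\delta$. These definitions also make sense when $\hat x$ or $\hat y$ lies on the boundary of $\mathbb S_k$.

\begin{proposition}\label{prop:density}
With respect to counting measure in $k$, Lebesgue measure in $v$, and surface measure on $\mathbb S_k\times\mathbb S_k$, the density of $(k,v,\hat x,\hat y)$ is
\[
f=\binom mk\binom nk\frac{st\,\delta}{(2\pi)^{k-1/2}}\,e^{-(ka^2+kb^2-v^2s^2t^2)/2}\,\Phi(a)^{m-k}\,\Phi(b)^{n-k}.
\]
Given $(I,J,v,\hat x,\hat y)$, the matrix $D$ has the weighted law. The rows $M_{iJ}$, $i\notin I$, are independent of $D$ and of each other, and are standard Gaussian vectors conditioned on $M_{iJ}\hat y<a$.
\end{proposition}

\begin{proof}
Fix $(I,J)$, and use $(v,\hat x,\hat y,D)$ as coordinates for $M_{IJ}$. Differentiating $D\hat y=0$ and $D^\top\hat x=0$ gives
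\begin{gather*}
\hat x^\top dM_{IJ}\,\hat y=st\,dv,\\
\Pi_x\,dM_{IJ}\,\hat y=t\one_x\,dv-D\,d\hat y,\qquad
\Pi_y\,dM_{IJ}^\top\,\hat x=s\one_y\,dv-D^\top d\hat x .
\end{gather*}
The remaining component $\Pi_x\,dM_{IJ}\,\Pi_y$ is $dD$ plus terms in the other differentials. The Jacobian matrix is thus block triangular, and its determinant has absolute value $st(\det D)^2$. Moreover,
\[
|M_{IJ}|^2=ka^2+kb^2-v^2s^2t^2+|D+v\one_x\one_y^\top|^2 .
\]
Given the block, the remaining conditions for $M\in R_{IJ}$ are $M_{iJ}\hat y<a$ for $i\notin I$ and $-\hat x^\top M_{Ij}<b$ for $j\notin J$. They are independent, with probabilities $\Phi(a)$ and $\Phi(b)$. Integrating out $D$ and summing over $(I,J)$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Let $S:=\{\val=0\}$. Adding a multiple of $\one\one^\top$ shifts the value and preserves $\Sigma$, so $\dim(S\cap\Sigma)\le mn-2$. Off $\Sigma$, the set $S$ is smooth and $|\nabla v|=1/(st)$. The measure of $\mathbb S_k$ is $2^{1-k}\pi^{k/2}/\Gamma(k/2)$. Setting $v=0$ in $f$, we obtain
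\[
\sqrt{2\pi}\,\area(S)=2^{2-m-n}\sum_{k\geq1}\binom mk\binom nk\frac{2^{1-k}\pi\,\Gamma(k)}{\Gamma(k/2)^2}.
\]
The duplication formula for $\Gamma$ and Proposition~\ref{prop:crofton} give the stated expectation, and transversality gives the sign changes.

For $m=n$, the weights $\binom nk^2$, $0\le k\le n$, have total $\binom{2n}n\sim4^n/\sqrt{\pi n}$ and concentrate at $k\sim n/2$. Since $\sqrt\pi\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)\sim\sqrt{\pi k/2}$, the limit is $2$.
\end{proof}

In the rest of this section, $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$. The constant $C$ depends only on $\alpha$ and may change from line to line. Set
\[
\sigma:=\frac{\mu(a_*)}{\sqrt{r(a_*)}},\qquad \tau:=\frac{\mu(b_*)}{\sqrt{r(b_*)}},\qquad k_*:=n\bar\Phi(b_*).
\]

\begin{proposition}\label{prop:lln}
For every $\ep>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$ the vector $(k/k_*,\,a,\,b,\,s/\sqrt k,\,t/\sqrt k)$ is within $\ep$ of $(1,a_*,b_*,\sigma,\tau)$.
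\end{proposition}

\begin{proof}
We compare $f$ with a model built from two independent standard Gaussian vectors $g\in\R^m$ and $g'\in\R^n$. Passing from a matrix to two vectors is familiar from Gordon (1985); here the comparison is made directly between densities.

Fix thresholds $a',b'$. Consider the event that exactly $k$ coordinates of $g$ exceed $a'$ and exactly $k$ coordinates of $g'$ exceed $b'$. Write the two vectors of excesses as $X\hat x$ and $Y\hat y$, with $X,Y>0$. On this event $(X,Y,\hat x,\hat y)$ has density
\begin{multline*}
f'=\binom mk\binom nk\frac{(XY)^{k-1}}{(2\pi)^k}\,\Phi(a')^{m-k}\,\Phi(b')^{n-k}\\
\times e^{-(X^2+2a'Xs+ka'^2+Y^2+2b'Yt+kb'^2)/2}.
\end{multline*}
Given $(k,v,\hat x,\hat y)$, define $X_0,Y_0>0$ by $X_0Y_0=k$ and $Y_0-X_0=vst$. Since $as=vst=-bt$,
\[
X_0^2+2aX_0s+Y_0^2+2bY_0t=2k-v^2s^2t^2 .
\]
Hence at $(X,Y,a',b')=(X_0,Y_0,a,b)$ we have $f/f'=\sqrt{2\pi}\,st\,\delta\,e^k/k^{k-1}$.

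We may assume $|v|\le n$, because the opposite event has probability at most $2mn\bar\Phi(n)$. Then $f/f'\le n^C$ at this point, by Stirling's formula. Also $|a|,|b|\le n^{3/2}$ and $X_0,Y_0\in[\frac1{2n^2},2n^2]$. Consider the box of radius $n^{-5}$ around $(X_0,Y_0,a,b)$. On it, the partial derivatives of $\log f'$ in the four variables are $O(n^3)$. Therefore
\begin{equation}\label{eq:box}
f\le n^C\int_{\text{box}}f'\,dX\,dY\,da'\,db' .
\end{equation}

Let $\Psi_j(a'):=\E[(\xi-a')^j;\ \xi>a']$. In the two-vector model, the numbers $k$, $Xs$, $X^2$ are the sums $\sum_{i:g_i>a'}(g_i-a')^j$ for $j=0,1,2$. Call a point \emph{$\eta$-typical} if these three numbers are within $\eta n(1+|a'|)^j$ of $m\Psi_j(a')$, and likewise $k$, $Yt$, $Y^2$ are within $\eta n(1+|b'|)^j$ of $n\Psi_j(b')$. After division by $(1+|a'|)^j$, the summands are at most $(1+|g_i|)^2$. By Bernstein's inequality, the atypical points have $f'$-mass at most $e^{-c(\eta)n}$ for large $n$, uniformly in $(a',b')$.

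Now integrate \eqref{eq:box} over those $(k,v,\hat x,\hat y)$ whose box contains no typical point. The variables $v,a',b'$ range over intervals of polynomial length, so this event has probability at most $n^Ce^{-c(\eta)n}$.

It remains to show that the vector in the statement converges along any sequence with $n\to\infty$ and $\eta\to0$ whose boxes contain $\eta$-typical points. Since $ab\le0$, one of $a',b'$ is at most $n^{-5}$, so $k/n$ stays away from zero. Hence both $a'$ and $b'$ are bounded above. It follows that $X^2\ge cn(1+|a'|)^2$ and $Y^2\ge cn(1+|b'|)^2$ for some $c>0$. As $XY=k+o(1)$ and $k\le n$, the pair $(a',b')$ is bounded.

Along a subsequence on which it converges to $(\bar a,\bar b)$,
\[
\frac kn\to\alpha\bar\Phi(\bar a)=\bar\Phi(\bar b),\qquad \frac{X^2}k\to r(\bar a),\qquad\frac{Y^2}k\to r(\bar b).
\]
So $(\bar a,\bar b)$ solves \eqref{eq:ab}, and equals $(a_*,b_*)$. Finally, $Xs/k\to\mu(a_*)$ and $Yt/k\to\mu(b_*)$ give the limits of $s/\sqrt k$ and $t/\sqrt k$.
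\end{proof}

In particular, $v\sqrt k$ concentrates at $\nu:=a_*/\tau=-b_*/\sigma$. The speed at which the optimal strategies move is governed by $D^{-1}$, which we estimate next.

\begin{proposition}\label{prop:inverse}
Let $k\ge2$, let $e\in x^\perp$ be a unit vector, and put $q:=D^{-1}e$ and $\lambda:=v\langle\one_x,e\rangle$. Then
\begin{enumerate}
\item[(B.1)] $\big|\E_D|q|-\sqrt{2/\pi}\big|\le|\lambda|$.
\item[(B.2)] $\E_D|\one^\top q|\le1$.
\item[(B.3)] $\E_D|q|^2\le1$.
\item[(B.4)] $\E_D|q|^{-2}\le5+k\lambda^2$.
\end{enumerate}
The same holds for $D^\top$, with the roles of $x$ and $y$ exchanged.
\end{proposition}

\begin{proof}
Write $D$ in orthonormal bases, with $e$ as the first basis vector of $x^\perp$. Let $w\in y^\perp$ be the vector of cofactors of the first row, so that $q=w/\det D$, and let $W:=\langle\one_y,w\rangle$. Under $\E_0$ the first row is independent of $w$ and has mean $-\lambda\one_y$. So, given $w$, the determinant is normal with mean $-\lambda W$ and variance $|w|^2$. Thus
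\[
\delta=\E_0|w|^2+\lambda^2\,\E_0W^2 .
\]
The number $W$ is the determinant obtained by replacing the first row with $\one_y$. The means of the other rows are multiples of $\one_y$ and do not affect it. Hence
\[
\E_0W^2=(k-2)!\,|\one_y|^2\le(k-1)!\le\delta .
\]
Consequently $\lambda^2\E_0W^2\le\min\{1,\lambda^2\}\delta$, and $(1-|\lambda|)\delta\le\E_0|w|^2\le\delta$.

Statement (B.3) follows from $\delta\,\E_D|q|^2=\E_0|w|^2$. Statement (B.2) follows from $\delta\,\E_D|\one^\top q|=\E_0|W\det D|$ and the Cauchy--Schwarz inequality.

For (B.1), note that $\delta\,\E_D|q|=\E_0[|w||\det D|]$. The conditional mean of $|\det D|$ lies between $\sqrt{2/\pi}\,|w|$ and $\sqrt{2/\pi}\,|w|+|\lambda W|$, and $\E_0[|w||W|]\le\delta$.

For (B.4), note that $\delta\,\E_D|q|^{-2}=\E_0[(\det D)^4/|w|^2]$. A normal variable $N$ with mean $\beta$ and variance one satisfies $\E N^4\le(5+\beta^2)\E N^2$. Apply this, given $w$, to $N=\det D/|w|$, for which $\beta^2\le k\lambda^2$.
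\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
It remains to evaluate \eqref{eq:kappa}. A \emph{face} is a set on which a given pair $(I,J)$ is a kernel, a given margin vanishes, and the other margins are positive. Faces lie in $\Sigma$, and by (A.1) each point of $\Sigma\setminus\mathcal N$ lies in exactly two of them. Therefore
\begin{equation}\label{eq:four}
\kappa_{m,n}=\sqrt{\pi/2}\,\big(S_{\rm in}+S_{\rm out}+S'_{\rm in}+S'_{\rm out}\big).
\end{equation}
Here $S_{\rm in}$ is the total area of the faces $v-M_{iJ}y=0$ with $i\notin I$, $S_{\rm out}$ is the total area of the faces $x_i=0$ with $i\in I$, and the primed terms are the analogues for columns. We prove that
\begin{equation}\label{eq:goal}
S_{\rm in}\sim\sqrt{2/\pi}\;h(a_*)\,k_*^{3/2},\qquad
S_{\rm out}\sim\sqrt{2/\pi}\;h(a_*)\sqrt{r(a_*)}\;k_*^{3/2}.
\end{equation}
The symmetry $M\mapsto-M^\top$ gives the same formulas for the primed terms, with $b_*$ in place of $a_*$. The theorem then follows from \eqref{eq:four}.

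We will express both areas through expectations of functions of $(k,v,s,t)$. Because $\phi(a)/\Phi(a)\le1+|a|$, all these functions are bounded by $n^C(1+|v|)^C$. Since $|v|\le|M|$, the Cauchy--Schwarz inequality shows that the exceptional event of Proposition~\ref{prop:lln} contributes an exponentially small amount. So it suffices to find the asymptotics of each function when the variables tend to the limits in that proposition.

\medskip\noindent\emph{The area $S_{\rm in}$.}
Fix $i\notin I$. In place of $M_{iJ}$, use the coordinates
\[
\psi:=a-M_{iJ}\hat y,\qquad\gamma:=\Pi_y(M_{iJ}^\top-v\one).
\]
Given the block $M_{IJ}$, they are independent, the density of $\psi$ at $0$ is $\phi(a)$, and $\gamma$ is a standard Gaussian vector in $y^\perp$ shifted by $-v\one_y$.

Put $q:=(D^\top)^{-1}\gamma$. We have $D\,d\hat y=-(\mathrm{Id}-\one x^\top)\,dM_{IJ}\,\hat y$. Hence, where $\psi=0$,
\begin{align*}
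d\psi&=t\,dv-dM_{iJ}\,\hat y-\gamma^\top d\hat y\\
&=\big(q+(1-\one^\top q)x\big)^\top dM_{IJ}\,\hat y-dM_{iJ}\,\hat y .
\end{align*}
So $|\nabla\psi|^2=1+|q|^2+(1-\one^\top q)^2/s^2$, and
\[
|q|\le|\nabla\psi|\le|q|+2+|\one^\top q|/s .
\]
Let $V$ be the mean of $|\nabla\psi|$ over $\gamma$ and over the weighted law of $D$. By (B.1) and (B.2), applied with $e=\gamma/|\gamma|$,
\[
\big|V-\sqrt{2/\pi}\,\E|\gamma|\big|\le|v|\,\E|\langle\one_y,\gamma\rangle|+2+\E|\gamma|/s .
\]
We have $\E|\gamma|=\sqrt k+O(1+|v|\sqrt k)$ and $\E|\langle\one_y,\gamma\rangle|\le\sqrt k+|v|k$. Therefore
\[
V=\sqrt{2k/\pi}+O\big(1+kv^2+\sqrt k/s\big).
\]
This also holds for $k=1$, where $V=\sqrt2$.

Setting $\psi=0$ replaces one factor $\Phi(a)$ of $f$ by $\phi(a)$, and there are $m-k$ choices of $i$. Thus
\[
S_{\rm in}=\E\Big[(m-k)\frac{\phi(a)}{\Phi(a)}\,V\Big].
\]
In the limit, the error term in $V$ is bounded and $(m-k)\phi(a)/\Phi(a)\sim m\phi(a_*)\sim k_*h(a_*)$. This gives the first half of \eqref{eq:goal}.

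\medskip\noindent\emph{The area $S_{\rm out}$.}
Fix $i\in I$, where $k\ge2$, and use the coordinate $\psi:=\hat x_i$. Where $\psi=0$, the $i$th coordinate vector $e_i$ lies in $x^\perp$, and $\langle\one_x,e_i\rangle=1$. Put $q:=D^{-1}e_i$. From $d\hat x^\top D=-\hat x^\top dM_{IJ}(\mathrm{Id}-y\one^\top)$ we get
\[
d\psi=-\hat x^\top dM_{IJ}\big(q-(\one^\top q)y\big),\qquad|\nabla\psi|^2=|q|^2+(\one^\top q)^2/t^2 .
\]
By (B.1) and (B.2), the mean $\E_D|\nabla\psi|$ differs from $\sqrt{2/\pi}$ by at most $|v|+1/t$. This bound does not involve $\hat x$.

The area $S_{\rm out}$ is the integral of $f\,\E_D|\nabla\psi|$ over $k$, $v$, $\hat y\in\mathbb S_k$, and $\hat x\in\partial\mathbb S_k$. We turn the boundary integral into an interior one. For fixed $(k,v,\hat y)$, the density $f$ depends on $\hat x$ only through $s$. On the sphere, the vector field $\one_x$ is the gradient of $s$ and has divergence $-(k-1)s$. Its inward normal component is $1$ on every facet of $\mathbb S_k$. The divergence theorem, applied to $f\one_x$, gives
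\[
\int_{\partial\mathbb S_k}f=\int_{\mathbb S_k}\Lambda f,\qquad\Lambda:=(k-1)s-(k-s^2)\,\partial_s\log f .
\]
For $k=1$ there is no boundary and $\Lambda=0$. Hence
\begin{equation}\label{eq:out}
\big|S_{\rm out}-\sqrt{2/\pi}\,\E[\Lambda]\big|\le\E\big[(|v|+1/t)\,|\Lambda|\big].
\end{equation}

By Proposition~\ref{prop:density},
\[
-\partial_s\log f=v^2s(k-t^2)+(n-k)\,v\,\frac{\phi(b)}{\Phi(b)}-\frac1s-\partial_s\log\delta ,
\]
and $|\partial_s\log\delta|\le2v^2s$. The last two terms are negligible in the limit. Use $\nu\sigma=-b_*$, $\nu\tau=a_*$, $r(a_*)r(b_*)=1$, and $a_*\mu(a_*)=1-r(a_*)$ to get
\begin{align*}
-k^{-1/2}\,\partial_s\log f\ \to\ \nu^2\sigma(1-\tau^2)+\nu h(b_*)&=\nu\mu(b_*)-a_*^2\sigma\\
&=\frac{a_*}{\sqrt{r(a_*)}}-\frac{a_*(1-r(a_*))}{\sqrt{r(a_*)}}=a_*\sqrt{r(a_*)}.
\end{align*}
Consequently
\begin{align*}
k^{-3/2}\Lambda\ \to\ \sigma+(1-\sigma^2)\,a_*\sqrt{r(a_*)}&=\sigma\big(1-a_*\mu(a_*)\big)+a_*\sqrt{r(a_*)}\\
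&=h(a_*)\sqrt{r(a_*)}.
\end{align*}
Since $|v|+1/t\to0$, inequality \eqref{eq:out} gives the second half of \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
The upper bound follows from Theorem~\ref{thm:mean} and Markov's inequality. For the lower bound, let $U$ be a standard Gaussian matrix independent of $M$. For a constant $L$, put
\[
\theta:=Ln^{-3/2},\qquad M':=M\cos\theta+U\sin\theta .
\]
We claim that for every $\ep>0$ there is $L$ such that, for all large $n$, the matrices $M$ and $M'$ have the same optimal supports with probability at most $\ep$.

The claim implies the theorem. Indeed, let $p:=(p_0,\dots,p_d)$. Since $\zeta>0$, the unit vector $p/|p|$ is not constant on $T$. So, for some fixed $c_0>0$ and all large $n$, there are points $z_0<\dots<z_N$ in $T$, with $N\ge c_0/\theta$, at which consecutive vectors $p(z_l)$ form the angle $\theta$. Up to positive factors, $(G(z_l),G(z_{l+1}))$ has the law of $(M,M')$. By Markov's inequality, with probability at least $1-2\ep$ the supports differ for at least $N/2$ of these pairs. For each such pair the curve $G$ meets $\Sigma$ between $z_l$ and $z_{l+1}$, which gives a breakpoint.

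To prove the claim, let $(I,J)$ be the supports of $M$, and condition on $I$, $J$, $M_{IJ}$, and $U_{IJ}$. We may assume that system \eqref{eq:system} for $M'_{IJ}$ has a unique solution, with $y'>0$, since otherwise $M'\notin R_{IJ}$. Define $\hat y'$, $t'$, $a'$ from this solution, so that
\begin{equation}\label{eq:prime}
(M_{IJ}\cos\theta+U_{IJ}\sin\theta)\,\hat y'=a'\one .
\end{equation}
Let $\omega'$ be the angle between $\hat y$ and $\hat y'$, and define $\omega\in(0,\pi/2]$ by $\cos\omega=\cos\theta\cos\omega'$. Then $\omega\ge\max\{\theta,\omega'\}$.

\medskip\noindent\emph{Each unused row breaks the support with probability at least $c\omega$.}
Multiplying \eqref{eq:prime} by $x^\top$ gives $a'=vt'\cos\theta+x^\top U_{IJ}\hat y'\sin\theta$. Hence
\[
|a'-a|\le|v|\sqrt k\,(\omega'+\theta)+\theta\,|U_{IJ}^\top\hat x|/s .
\]
By Proposition~\ref{prop:lln}, with probability tending to one we have
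\[
|a|\le C,\qquad|a'-a|\le C\omega,\qquad m-k\ge n/C,
\]
where $C$ does not depend on $L$.

Fix $i\notin I$. Before conditioning on $M_{iJ}\hat y<a$, the pair $(M_{iJ}\hat y,\,M'_{iJ}\hat y')$ is distributed as $(\xi,\ \xi\cos\omega+\xi'\sin\omega)$, with $\xi,\xi'$ independent and standard normal. If $a-\omega<\xi<a$ and $\xi'\ge\frac\pi2(2C+3)$, then the second coordinate is at least $a'$, and so $M'\notin R_{IJ}$. This event has probability at least $c\omega$, where $c>0$ depends only on $C$, and conditioning on $\xi<a$ can only increase it. The rows are conditionally independent by Proposition~\ref{prop:density}. Therefore the conditional probability that $M'\in R_{IJ}$ is at most $e^{-cn\omega/C}$.

\medskip\noindent\emph{The angle $\omega$ is at least of order $L/n$.}
Let $Q:=\mathrm{Id}-\one x^\top$, which annihilates $\one$ and fixes $x^\perp$. Let
\[
\chi:=QU_{IJ}\hat y=\Pi_xU_{IJ}\hat y-\frac{\hat x^\top U_{IJ}\hat y}s\,\one_x .
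\]
Applying $Q$ to \eqref{eq:prime} gives $\Pi_y\hat y'=-\tan\theta\,D^{-1}QU_{IJ}\,\hat y'$. Since $\hat y'=\hat y\cos\omega'+\Pi_y\hat y'$, it follows that
\begin{equation}\label{eq:angle}
\tan\omega'\ge\frac{\tan\theta\,|D^{-1}\chi|}{1+\tan\theta\,\|D^{-1}QU_{IJ}\|}.
\end{equation}
By (B.3), summed over a basis, $\E_D|D^{-1}|^2\le k$. The quantities $\|Q\|\le1+\sqrt k/s$ and $\|U_{IJ}\|/\sqrt n$ are bounded in probability. Since $\theta n\to0$, the denominator in \eqref{eq:angle} tends to $1$ in probability.

Given $(k,v,\hat x,\hat y)$, the vector $\chi$ is independent of $D$. By the formula for $\chi$ and Proposition~\ref{prop:lln}, $|\chi|/\sqrt k\to1$ in probability, and $\langle\one_x,\chi\rangle/|\chi|$ and $kv^2$ are bounded in probability. Apply (B.4) with $e=\chi/|\chi|$. It yields $\ep'>0$, independent of $L$, such that $|D^{-1}\chi|\ge\ep'\sqrt n$ with probability at least $1-\ep/2$ for large $n$.

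By \eqref{eq:angle}, outside an event of probability $\ep/2+o(1)$ we have $\omega\ge\ep'L/(4n)$. The probability of equal supports is therefore at most
\[
\ep/2+e^{-c\ep'L/(4C)}+o(1),
\]
and the claim follows by taking $L$ large.
\end{proof}

\section{Discussion}\label{sec:discussion}

Ashkenazi-Golan, Solan, and Zseleva (2019) also raise the case of several parameters, which includes Bayesian games with more than two states. Theorem~\ref{thm:mean} extends to it as follows. Let the payoffs be independent copies of a centered Gaussian polynomial $P$ in $\ell$ variables, whose variance does not vanish on a bounded open convex set $T\subset\R^\ell$. The restriction of the game to any line is a Gaussian polynomial game. By the Cauchy--Crofton formula, the expected $(\ell-1)$-dimensional volume of the subset of $T$ where the value is nondifferentiable is $\kappa_{m,n}$ times the expected volume of the zero set of $P$ in $T$. This measures the boundaries between the pieces. It does not count the pieces themselves when $\ell\ge2$.

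By \eqref{eq:kappa}, Theorem~\ref{thm:mean} is also a statement about matrix games with no parameter. The set of $n\times n$ games in which some player has more than one optimal strategy has Gaussian surface area $(\sqrt2/\pi+o(1))\,n^{3/2}$.

Three questions remain open. Theorem~\ref{thm:typical} gives the order of $K$ with probability close to one, but we have not shown that $K/\E[K]$ converges to $1$. Our asymptotic formula requires $m$ and $n$ to be proportional, and does not cover games in which one player has far more strategies than the other. Finally, the proofs use the rotational invariance of the Gaussian law throughout, and we do not know whether other continuous payoff distributions lead to the same exponent.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adler, I., and Megiddo, N. (1985). A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. \emph{J. ACM} 32, 871--895.
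\item Ashkenazi-Golan, G., Solan, E., and Zseleva, A. (2019). Characterizing the value functions of polynomial games. arXiv:1910.06798.
\item Berg, J., and Engel, A. (1998). Matrix games, mixed strategies, and statistical mechanics. \emph{Phys. Rev. Lett.} 81, 4999--5002.
\item Bohnenblust, H.~F., Karlin, S., and Shapley, L.~S. (1950). Solutions of discrete, two-person games. In \emph{Contributions to the Theory of Games I}, 51--72. Princeton University Press.
\item Borgwardt, K.~H. (1987). \emph{The Simplex Method: A Probabilistic Analysis}. Springer.
\item Boveroux, L., Carvalho, M., Lodi, A., and Louveaux, Q. (2026). On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422.
\item Cosson, R., and Massouli\'e, L. (2026). The value of random zero-sum games. arXiv:2601.07759.
\item Cover, T.~M. (1966). The probability that a random game is unfair. \emph{Ann. Math. Statist.} 37, 1796--1799.
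\item Edelman, A., and Kostlan, E. (1995). How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.} 32, 1--37.
\item Edelman, A., Kostlan, E., and Shub, M. (1994). How many eigenvalues of a random matrix are real? \emph{J. Amer. Math. Soc.} 7, 247--267.
\item Faris, W.~G., and Maier, R.~S. (1987). The value of a random game: the advantage of rationality. \emph{Complex Systems} 1, 235--244.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.
\item Howard, R. (1993). The kinematic formula in Riemannian homogeneous spaces. \emph{Mem. Amer. Math. Soc.} 106, no.~509.
\item Jonasson, J. (2004). On the optimal strategy in a random game. \emph{Electron. Commun. Probab.} 9, 132--139.
\item McLennan, A. (2005). The expected number of Nash equilibria of a normal form game. \emph{Econometrica} 73, 141--174.
\item Murty, K.~G. (1980). Computational complexity of parametric linear programming. \emph{Math. Programming} 19, 213--219.
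\item Shapley, L.~S., and Snow, R.~N. (1950). Basic solutions of discrete games. In \emph{Contributions to the Theory of Games I}, 27--35. Princeton University Press.
\item Smale, S. (1983). On the average number of steps of the simplex method of linear programming. \emph{Math. Programming} 27, 241--262.
\item Spielman, D.~A., and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 385--463.
\item Zhou, H. (2026). Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.
\end{list}

\end{document}
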